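\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\lcp}{\leq_{\mathrm{cp}}}

\begin{document}

\title{A Short Proof of Yang's Link from Centripetality to Cooperation in Strictly Positive Coalitional Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider coalitional games in which single players have nonnegative values and all larger coalitions have strictly positive ones. Yang proved that, as such a game rises in his centripetality order, its sets of feasible and of fission-resistant fractional solutions expand, while its set of fusion-resistant partitions contracts. We obtain all of these inclusions at once by expressing the value of a coalition as a fraction of the value of a larger one. The order and all the solution concepts then become one-sided conditions on the same numbers. This also extends the theorem to medium fission resistance, which the original paper left out.

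\vspace*{3mm}\noindent{\bf Keywords: }Coalitional Game; Centripetality; Core; Partition; Comparative Statics

\vspace*{.1in}\noindent{\bf JEL Code: }C71
\end{abstract}

\section{Introduction}\label{introduction}

Some partners who think of leaving a firm will ask what fraction of its income they could earn by themselves, and will compare this with the fraction they now receive. Firms that think of merging will ask whether their present incomes, as fractions of the merged firm's income, add up to less than one. If all such fractions fall, then leaving becomes less attractive and merging more so. We show that this observation is enough to prove the main theorem of Yang \cite{Y23a}.

That theorem concerns the stability notions of Yang \cite{Y23b}. A solution consists of a partition of the players and a division of each resulting coalition's value. It is stable when it resists both splits (fissions) and mergers (fusions). For strictly positive games, with divisions recorded as fractions, Yang \cite{Y23a} introduced an order called centripetality. He proved five inclusions, which say that a rise in the order preserves feasibility and fission resistance, and that a fall preserves fusion resistance. In two models with random outcomes he also showed that greater risk aversion moves a game up the order. Those two applications are separate results, and we do not revisit them.

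The original proof, which is the only one we know, is elementary and has three parts. Feasibility is handled by comparing two ratios. Weak fission resistance is handled by a chain of inequalities, with the strong case left to analogy. Fusion resistance takes a second chain. Our proof of the same result, Theorem~\ref{t-main} below, needs neither chain and treats all five claims together. It rests on the ratios $v(S)/v(T)$ for coalitions $S\subsetneq T$:
\[
\mbox{More Centripetality}\;\Longleftrightarrow\;\mbox{Lower Ratios}\;\Longrightarrow\;\mbox{All Five Inclusions}.
\]
No auxiliary result is used, and single players of value zero are allowed, as in the original. The ratios also show that medium fission resistance is monotone in the order, which Yang \cite[Section 4]{Y23a} had doubted; see Proposition~\ref{p-medium}.

The ingredients have precedents. Yang's own treatment of feasibility compares the ratios $v(\{i\})/v(N)$. What we add is that this comparison, made for all nested pairs, leaves nothing else to compute. As reported in \cite{Y23a}, Yang and Li \cite{YL20} had earlier used the case $T=N$ of the order to study the core. The principle that a core can only grow when proper coalitions lose value and the grand coalition keeps its own is the antimonotonicity of Keiding \cite{K86}; see also Bhattacharya \cite{B22}. For fissions, our argument is this principle applied to each normalized sub-game.

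Sections~\ref{fractional} and~\ref{stability} give the definitions. Section~\ref{order} states and proves the theorem, Section~\ref{implications} draws further consequences, and Section~\ref{conclusion} concludes.

\section{Games and Fractional Allocations}\label{fractional}

The notions in this section and the next are those of \cite{Y23a}. Let $N$ be a finite nonempty set of players. A coalition is a nonempty subset of $N$, and the letters $S$ and $T$ always denote coalitions. A game $v$ gives each coalition a real value. It is \emph{strictly positive}, written $v\in\mathscr V_{++}(N)$, if $v(\{i\})\geq 0$ for all $i\in N$ and $v(T)>0$ whenever $|T|\geq 2$.

A vector $f$ records shares: player $i$ receives the fraction $f(i)$ of the value of her coalition. Write $f(S)\equiv\sum_{i\in S}f(i)$. For $S\subsetneq T$, let us say that $S$ is \emph{content in} $T$ when
\begin{equation}\label{content}
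v(S)\leq v(T)\cdot f(S).
\end{equation}

The set $\partial(T,v)$ of efficient and individually rational fractional allocations for $T$ consists of those $f\in[0,1]^T$ with $f(T)=1$ under which every singleton $\{i\}\subsetneq T$ is content in $T$. In particular, $\partial(\{i\},v)=\{1\}$. For a partition ${\cal P}$ of $N$, the feasible allocations form the set
\[
\mathscr F(N,v,{\cal P})\equiv\prod_{T\in{\cal P}}\partial(T,v).
\]
The feasible solutions of the game form the set
\[
\mathscr Q(N,v)\equiv\{({\cal P},f):\;{\cal P}\mbox{ is a partition of }N\mbox{ and }f\in\mathscr F(N,v,{\cal P})\}.
\]

\section{Resistance to Fission and Fusion}\label{stability}

A feasible solution $({\cal P},f)$ is
\begin{itemize}
\item \emph{strongly fission-resistant} if, for every $T\in{\cal P}$, every $S\subsetneq T$ is content in $T$;
\item \emph{weakly fission-resistant} if every refinement ${\cal P}'\neq{\cal P}$ of ${\cal P}$ has a member $S\notin{\cal P}$ that is content in the member $T$ of ${\cal P}$ containing it.
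\end{itemize}
These solutions form the sets $\mathbb Q^{\mathrm i+}(N,v)$ and $\mathbb Q^{\mathrm i-}(N,v)$, respectively.

The weak notion above is \cite[eq.~(9)]{Y23a}. It is restated in \cite[eq.~(10)]{Y23a} as the requirement that, for every $T\in{\cal P}$ with $|T|\geq 2$, some $S\subsetneq T$ be content in $T$. The two formulations are not equivalent.\footnote{Every feasible solution meets the second, since $S$ may be a singleton. For a failure of the first, take four players, value $0$ for singletons and $1$ for all other coalitions, ${\cal P}=\{N\}$, and equal shares. In a split into two pairs, neither pair is content.} Theorem~\ref{t-main} and its proof hold word for word under either one.

A partition ${\cal P}$ is \emph{fusion-resistant} if, for every union $T$ of two or more of its members,
\begin{equation}\label{fusion}
v(T)\leq\sum_{S\in{\cal P},\;S\subsetneq T}v(S).
\end{equation}
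These partitions form the set $\mathbb P^{\mathrm u}(N,v)$. As in the original proof and in \cite[eq.~(23)]{Y23a}, they are not required to admit feasible allocations.

\section{The Centripetality Order and the Main Result}\label{order}

For $v^1,v^2\in\mathscr V_{++}(N)$, the relation $v^1\lcp v^2$ means that
\begin{equation}\label{cp}
\frac{v^1(T)}{v^1(S)}\leq\frac{v^2(T)}{v^2(S)},\hspace*{.6in}\forall S\subsetneq T\subseteq N,
\end{equation}
where $a/0=+\infty$ for $a>0$. Yang also admits $S=T$, with $0/0=1$, which adds only the inequality $1\leq 1$. Here is Theorem 1 of \cite{Y23a}.

\begin{theorem}[Yang]\label{t-main}
If $v^1,v^2\in\mathscr V_{++}(N)$ and $v^1\lcp v^2$, then
\begin{itemize}
\item[\rm(a)] $\partial(N,v^1)\subseteq\partial(N,v^2)$;
\item[\rm(b)] $\mathscr F(N,v^1,{\cal P})\subseteq\mathscr F(N,v^2,{\cal P})$ for every partition ${\cal P}$ of $N$;
\item[\rm(c)] $\mathscr Q(N,v^1)\subseteq\mathscr Q(N,v^2)$;
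\item[\rm(d)] $\mathbb Q^{\mathrm i+}(N,v^1)\subseteq\mathbb Q^{\mathrm i+}(N,v^2)$ and $\mathbb Q^{\mathrm i-}(N,v^1)\subseteq\mathbb Q^{\mathrm i-}(N,v^2)$;
\item[\rm(e)] $\mathbb P^{\mathrm u}(N,v^1)\supseteq\mathbb P^{\mathrm u}(N,v^2)$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{t-main}: }For $S\subsetneq T$ and $k=1,2$ we have $v^k(T)>0$, so we may put $r^k(S,T)\equiv v^k(S)/v^k(T)$. For the game $v^k$, inequalities~(\ref{content}) and~(\ref{fusion}) read
\[
r^k(S,T)\leq f(S)\hspace*{.4in}\mbox{and}\hspace*{.4in}1\leq\sum_{S\in{\cal P},\;S\subsetneq T}r^k(S,T).
\]
Taking reciprocals in~(\ref{cp}), with $1/(+\infty)=0$, gives $r^2\leq r^1$. Hence each instance of the first inequality passes from $v^1$ to $v^2$. This proves (a) to (d), whose sets involve the game only by requiring instances of that inequality to hold. Each instance of the second passes from $v^2$ to $v^1$, which proves (e). \qed

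The proof shows that, under fixed shares, each content coalition stays content. It therefore does not matter whether a definition asks this of all singletons, of all sub-coalitions, or of one piece of each split. This is why feasibility, strong resistance, and both formulations of weak resistance need no separate arguments. Zero values need no separate argument either, since a singleton's value is never the denominator of an $r^k(S,T)$.

\section{Further Implications of the Proof}\label{implications}

Following \cite[Definition 2]{Y23b}, a feasible solution $({\cal P},f)$ has \emph{medium fission resistance} if
\begin{equation}\label{medium}
\sum_{S\in{\cal P}'}v(S)\leq\sum_{T\in{\cal P}}v(T)\hspace*{.4in}\mbox{for every refinement }{\cal P}'\mbox{ of }{\cal P}.
\end{equation}
Let $\mathbb Q^{\mathrm i0}(N,v)$ be the set of these solutions. Conditions of this kind on partitions appear earlier in Apt and Radzik \cite{AR06}.

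This notion was set aside in \cite{Y23a} because inequalities between ratios may be lost when both numerators and denominators are added. However,~(\ref{medium}) can be tested one member of ${\cal P}$ at a time, as is known from \cite[Section 6]{Y23b} and is checked again below. The ratios to be added then share a denominator.

\begin{proposition}\label{p-medium}
If $v^1,v^2\in\mathscr V_{++}(N)$ and $v^1\lcp v^2$, then $\mathbb Q^{\mathrm i0}(N,v^1)\subseteq\mathbb Q^{\mathrm i0}(N,v^2)$.
\end{proposition}

\noindent{\bf Proof of Proposition~\ref{p-medium}: }Condition~(\ref{medium}) holds if and only if $\sum_{S\in{\cal R}}v(S)\leq v(T)$ for every $T\in{\cal P}$ and every partition ${\cal R}$ of $T$ into two or more coalitions. For necessity, refine $T$ alone and cancel the other terms. For sufficiency, add these inequalities over the members of ${\cal P}$ that ${\cal P}'$ splits. For the game $v^k$, they read $\sum_{S\in{\cal R}}r^k(S,T)\leq 1$. Since $r^2\leq r^1$, they pass from $v^1$ to $v^2$. So does feasibility, by Theorem~\ref{t-main}(c). \qed

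For $*\in\{+,0,-\}$, the fractional core $\mathbb F^*(N,v)$ is the set of $f$ with $(\{N\},f)\in\mathbb Q^{\mathrm i*}(N,v)$. The set $\mathbb S^*(N,v)$ of stable solutions consists of the $({\cal P},f)\in\mathbb Q^{\mathrm i*}(N,v)$ with ${\cal P}\in\mathbb P^{\mathrm u}(N,v)$. Let $\underline{\cal P}$ be the partition into singletons and $\vec 1$ the vector of ones. We recover Corollary 1 of \cite{Y23a}, now with the medium case included.

\begin{corollary}\label{c-ends}
If $v^1,v^2\in\mathscr V_{++}(N)$ and $v^1\lcp v^2$, then for each $*\in\{+,0,-\}$,
\[
\mathbb F^*(N,v^1)\subseteq\mathbb F^*(N,v^2);
\]
\[
(\underline{\cal P},\vec 1)\in\mathbb S^*(N,v^2)\;\;\Longrightarrow\;\;(\underline{\cal P},\vec 1)\in\mathbb S^*(N,v^1).
\]
\end{corollary}

\noindent{\bf Proof of Corollary~\ref{c-ends}: }The first claim is the case ${\cal P}=\{N\}$ of Theorem~\ref{t-main}(d) and Proposition~\ref{p-medium}. The solution $(\underline{\cal P},\vec 1)$ is feasible in both games and has no coalition to split. It is thus stable exactly when $\underline{\cal P}$ is fusion-resistant, and the second claim follows from Theorem~\ref{t-main}(e). \qed

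\section{Concluding Remarks}\label{conclusion}

Among strictly positive games, a rise in centripetality is the same thing as a weak fall in all the ratios $v(S)/v(T)$ with $S\subsetneq T$. Feasibility and the three fission resistances bound these ratios, or sums of them, from above. Fusion resistance bounds sums of them from below. Any other solution concept of either form will be monotone for the same reason. The argument does divide by $v(T)>0$, so it leaves open Yang's question of how to treat games with values of arbitrary sign.

\end{document}
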